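# Myopic allocation with isotonic smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The myopic rule for a one-armed bandit with a covariate takes a response only where a nondecreasing regression function is estimated, or known, to be nonnegative. With the ordinary isotonic estimator, this rule is shown to fail with probability one in regular normal models. With an isotonic smoothing spline and a penalty of order $n^q$, its regret is $o(n)$ a.s. for every nondecreasing regression function if $-\frac12<q<1$, and neither endpoint can be moved. For $q=\frac13$ and regression functions that cross zero at a linear rate, the expected regret has the minimax order $n^{1/3}$, although the rule never explores deliberately.

*Key words and phrases:* Isotonic regression; smoothing spline; one-armed bandit; myopic rule; incomplete learning; minimax regret.

## 1. Introduction

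A rule that samples only where its current estimate is favorable may never collect the data that would correct the estimate (cf. Lai and Robbins, 1982). In parametric models a covariate can remove this difficulty, because responses taken in one place are informative everywhere. Woodroofe (1979) and Sarkar (1991) proved asymptotic optimality of the myopic rule in such models, and Bastani et al. (2021) obtained optimal rates for linear ones. Nonparametric procedures generally explore on purpose, by randomizing (Yang and Zhu, 2002) or by waiting for confidence bounds to separate (Perchet and Rigollet, 2013; Chatterjee and Sen, 2021, for the isotonic case). Slivkins et al. (2025) show that the myopic least squares rule fails for almost all discretized Lipschitz problems, and they suggest that its success requires a parametric structure. Li et al. (2026), on the other hand, argue that regularized fitting can itself induce exploration.

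Tantiyaswasdikul and Woodroofe (1994) developed the piecewise linear isotonic smoothing spline with the one-armed bandit in mind, and they drew attention to rules driven by the estimates. Their theorem on uniform consistency assumes that every interval is sampled often, so it does not say what happens when the spline chooses its own design. Pal and Woodroofe (2007) later proved asymptotic normality for nonsequential designs. The question here is whether smoothing can take the place of exploration, and how much smoothing is needed. It can, because the spline cannot place its zero well inside the favorable region unless a short interval just to the right contains few observations. The myopic rule samples that interval, so the error cannot persist.

The deterministic inequalities are derived in Section 2, and consistency is proved in Section 3. The minimax rate is obtained in Section 4, with no logarithmic factor. Section 5 shows that the unsmoothed rule fails and that the range of exponents is sharp. The single exponent $q=-\frac12$ is left undecided.

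## 2. Properties of the spline

*The estimator.* Let $x_1,\dots,x_K$ be distinct points of $(0,1)$, with responses $y_1,\dots,y_K$, where $K\ge1$. For $\alpha>0$, the isotonic smoothing spline $m$ minimizes

$$\sum_{i=1}^K[f(x_i)-y_i]^2+\alpha\int_0^1(f')^2\,dx$$

over nondecreasing, absolutely continuous $f$. For an interval $I$, let $N(I)$ be the number of design points in $I$, and let $\sum_I$ denote summation over them. Put

$$U(x)=\sum_{[0,x]}(m-y).$$

This is a right continuous step function with $U(0)=0$. By Theorem 1 of Tantiyaswasdikul and Woodroofe (1994),

$$U(1)=0\quad\text{and}\quad\alpha m'=\max\{U,0\}\ \text{ a.e.}\tag{1}$$

Also $\min y_i\le m\le\max y_i$, since truncation would otherwise lower the criterion.

*The threshold.* Fix $0<c<1$. Let $\tau$ be the least $x\in[0,c]$ with $m(x)\ge0$, and let $\tau=c$ if there is none. If $\tau>0$, then $m(\tau)\le0$. If $\tau<c$, then

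$$m(x)\ge0\quad\text{and}\quad U(x)\ge\sum_{[\tau,x]}(m-y)\qquad\forall x\ge\tau.\tag{2}$$

Indeed, either $\tau=0$, or $m<m(\tau)$ to the left of $\tau$, in which case $U(\tau-)>0$ by (1).

The first lemma limits the slope of $m$. The second produces the sparsely sampled interval.

**Lemma 1.** *Let $\ell$ be an affine function with slope $\lambda\ge0$, let $z\in[0,1]$, and let $B\ge0$. Then $U(z)\le\alpha\lambda+B$ under either of the following conditions:*

(a) *$m(z)\ge\ell(z)$, and $\sum_I(y-\ell)\le B$ for all intervals $I\subset[z,1]$;*

(b) *$m(z)\le\ell(z)$, and $\sum_I(\ell-y)\le B$ for all intervals $I\subset[0,z]$.*

**Proof.** Suppose $U(z)>\alpha\lambda$. In case (a), let $s$ be the first point after $z$ with $U(s)\le\alpha\lambda$. By (1), $s$ exists and $m'>\lambda$ a.e. on $(z,s)$. So $m\ge\ell$ on $[z,s]$, and

$$U(z)=U(s)+\sum_{(z,s]}(y-m)\le\alpha\lambda+B.$$

In case (b), let $[s,z]$ be the largest interval ending at $z$ on which $U>\alpha\lambda$. Then $s>0$, $U(s-)\le\alpha\lambda$, and $m\le\ell$ on $[s,z]$. Hence $U(z)=U(s-)+\sum_{[s,z]}(m-y)\le\alpha\lambda+B$. □

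**Lemma 2.** *Let $\eta,B>0$. Suppose that $\tau>0$, that $U(\tau)\le B$, and that $\sum_I(2\eta-y)\le B$ for all intervals $I\subset[\tau,1]$. Then*

$$N\Big(\tau,\ \tau+\frac{\alpha\eta}{2B}\Big]\le\frac{2B}{\eta}.$$

**Proof.** Let $s$ be the largest point with $m(s)\le\eta$. For $\tau\le x\le s$,

$$U(x)\le U(\tau)+\sum_{(\tau,x]}(\eta-y)\le2B-\eta N(\tau,x].$$

Either $s=1$ or $m>m(s)$ to the right of $s$, so $U(s)\ge0$ by (1). Thus $N(\tau,s]\le2B/\eta$, which suffices if $s=1$. If $s<1$, then $\alpha\eta\le\alpha[m(s)-m(\tau)]\le2B(s-\tau)$, so $(\tau,s]$ contains the stated interval. □

## 3. Consistency of the myopic rule

*The allocation problem.* Let $(X_k,Y_k)$, $k\ge1$, be independent copies of $(X,Y)$, and suppose that

1. $X$ has a density on $[0,1]$ that lies between $1/\kappa$ and $\kappa$;
2. $\mu(x)=E(Y\mid X=x)$ is finite and nondecreasing on $[0,1]$, and $\mu(c)\ge0$ for a known $c\in(0,1)$;
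3. $\varepsilon=Y-\mu(X)$ satisfies $E(e^{\lambda\varepsilon}\mid X)\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$, where $\sigma>0$.

Having seen $X_k$, the experimenter either takes and observes the reward $Y_k$ (written $\delta_k=1$) or receives zero and learns nothing about $Y_k$ (written $\delta_k=0$). A *threshold rule* has

$$\delta_k=\mathbf 1\{X_k\ge\tau_{k-1}\},$$

where $\tau_0=0$ and $\tau_k$ is determined by the first $k$ stages. In the *myopic rule*, $\tau_k$ is the threshold of the spline $m_k$ fitted to the responses observed through stage $k$. Its penalty $\alpha_k>0$ may depend on those data. Write $U_k$ and $N_k$ for the corresponding $U$ and $N$.

Without the point $c$, a negative $Y_1$ would end all sampling. The parametric results of Woodroofe and Sarkar likewise involve a region in which the better action is known; see Goldenshluger and Zeevi (2009, Section 3.4). A pilot sample can be used instead, as shown at the end of this section.

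The regret of a rule is

$$R_n=\sum_{k=1}^n[\mu(X_k)_+-\delta_k\mu(X_k)],$$

and the rule is called *consistent* if $R_n/n\to0$ a.s. Let $\rho(x)=E[\mu(X)_+-\mu(X)\mathbf 1\{X\ge x\}]$. For a threshold rule, $R_n-\sum_{k<n}\rho(\tau_k)$ is a martingale with bounded increments, so

$$ER_n=\sum_{k<n}E\rho(\tau_k)\quad\text{and}\quad R_n=\sum_{k<n}\rho(\tau_k)+o(n)\ \text{ a.s.}\tag{3}$$

*Counts and errors.* Let

$$V_k(x)=\#\{0\le i<k:\tau_i\le x\},\qquad W_k(I)=\sum_{i=1}^k\delta_i\varepsilon_i\mathbf 1\{X_i\in I\}.$$

The next three lemmas hold for every threshold rule. The letter $C$ denotes positive constants that may change from line to line. In Lemmas 3 and 4 they depend only on $\kappa$ and $\sigma$.

**Lemma 3.** *For $n\ge2$ there is an event $A_n$, with $P(A_n)\ge1-n^{-2}$, on which*

$$wV_k(x)\le C\{N_k(x,x+w]+\log n\}$$

*for all $k\le n$ and $0\le x<x+w\le1$.*

**Proof.** Fix $x$ and $w$. When $\tau_{k-1}\le x$, stage $k$ adds a design point to $(x,x+w]$ with conditional probability at least $w/\kappa$. Hence

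$$\exp\{wV_k(x)/(2\kappa)-N_k(x,x+w]\}$$

is a supermartingale, and it ever exceeds $n^4$ with probability at most $n^{-4}$. Apply this to the at most $n^2$ intervals whose endpoints are multiples of $1/n$. Any interval of length $w>2/n$ contains one of these of length at least $w-2/n$. The lemma follows, since $V_k$ is nondecreasing and at most $n$. □

**Lemma 4.** *Let $J\subset[0,1]$ be an interval, $0<\eta\le1$, and $t>0$. If $n|J|\eta^2\le1$, then*

$$P\Big\{\max_{k\le n}\sup_{I\subset J}|W_k(I)|>t/\eta\Big\}\le Ce^{-t/C}.$$

*For any $J$,*

$$P\Big\{\max_{k\le n}\sup_{I\subset J}\big[|W_k(I)|-\eta N_k(I)\big]>t/\eta\Big\}\le C(1+n|J|\eta^2)^2e^{-t/C}.$$

**Proof.** The first assertion is proved by chaining. Let $\nu_j=2^{-j}\eta^{-2}$, and let $h$ be the largest $j$ with $\nu_j\ge1$. A dyadic subinterval $I$ of $J$ of level $j\le h$ has $n|I|\le\nu_j$. For $\lambda=\pm\nu_j^{-1/2}$, the conditional mean of $\exp\{\lambda[W_k(I)-W_{k-1}(I)]\}$ is at most

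$$1+\kappa|I|(e^{\sigma^2\lambda^2/2}-1)\le1+C/n.$$

By Doob's inequality, $\max_{k\le n}|W_k(I)|\le(t+j)\sqrt{\nu_j}$, except with probability $Ce^{-t-j}$.

At level $h$ one has $n|I|<2$, so $E\exp\sum_{i\le n}|\varepsilon_i|\mathbf 1\{X_i\in I\}\le C$. This sum is therefore at most $t+h$, except with probability $Ce^{-t-h}$. The exceptional probabilities add to at most $Ce^{-t}$. Every interval in $J$ is a disjoint union of at most two dyadic intervals of each level and parts of at most two intervals of level $h$. Off the exceptional set, therefore, $|W_k(I)|\le C(t+1)/\eta$ for all $I\subset J$ and $k\le n$.

For the second assertion, divide $J$ into $\lceil n|J|\eta^2\rceil$ equal cells. If $I$ is a block of consecutive cells and $\lambda=2\eta/\sigma^2$, then $\exp\{\lambda[\pm W_k(I)-\eta N_k(I)]\}$ is a supermartingale. So $|W_k(I)|-\eta N_k(I)$ ever exceeds $t/(3\eta)$ with probability at most $2e^{-t/C}$. Any interval consists of a block and parts of at most two cells. Apply the first assertion to each cell, and sum over cells and blocks. □

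In particular, for each fixed $\eta$ there is a $C$ for which, with probability at least $1-Cn^{-2}$,

$$|W_k(I)|\le\eta N_k(I)+C\log n\qquad\forall k\le n,\ \forall I.\tag{4}$$

By the Borel–Cantelli lemma, (4) and $A_n$ hold for all large $n$, a.s.

**Lemma 5.** *Let $J$ be an interval and $w>0$. Let $S$ be a finite set of stages such that $\tau_k\in J$ and $V_k(\tau_k+w)\le T$ for all $k\in S$. Then $\#S\le(T+1)(1+|J|/w)$.*

**Proof.** Cover $J$ by at most $1+|J|/w$ intervals of length $w$. If $k$ is the last member of $S$ whose threshold lies in one of them, then the earlier such members are all counted in $V_k(\tau_k+w)$. □

**Theorem 1.** *If $\alpha_n/n\to0$ and $n\alpha_n^2/\log^3n\to\infty$ a.s., then the myopic rule is consistent. In particular, it is consistent for every constant penalty $\alpha>0$.*

**Proof.** First let $z'<z$, where $\mu(z')>0$. Choose $0<\eta\le1$ with $3\eta\le\mu(z')$, and $\lambda\ge0$ with $\lambda(z-z')\ge\eta-\mu(0)$. Suppose that $n$ is large, $n/2\le k\le n$, and $\tau_k\ge z$. Then $\ell(x)=\lambda(x-\tau_k)\le\mu(x)-\eta$ on $[0,\tau_k]$. By (4) and Lemma 1(b),

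$$U_k(\tau_k)\le C(\alpha_k+\log n).$$

By (4) again, $\sum_I(2\eta-Y)\le C\log n$ for $I\subset[\tau_k,1]$. So Lemma 2 gives $N_k(\tau_k,\tau_k+2w]\le C(\alpha_k+\log n)$ whenever

$$0<w\le w_0\min\{1,\alpha_k/\log n\},$$

where $w_0\le(1-c)/2$ is a small constant. For such $w$, Lemma 3 applied to $(\tau_k+w,\tau_k+2w]$ yields

$$V_k(\tau_k+w)\le C(\alpha_k+\log n)/w.\tag{5}$$

Let $\underline\alpha_n$ and $\overline\alpha_n$ be the least and greatest $\alpha_k$ for $n/2\le k\le n$. Apply Lemma 5 with $w=w_0$ to the stages with $\alpha_k\ge\log n$, and with $w=w_0\underline\alpha_n/\log n$ to the others, if there are any. The result is

$$\#\{n/2\le k\le n:\tau_k\ge z\}\le C\overline\alpha_n+\frac{C\log^3n}{\underline\alpha_n^2}=o(n).$$

Summation over dyadic blocks shows that $\tau_k\ge z$ for only $o(n)$ of the first $n$ stages.

Next let $z<z'<z''$, where $\mu(z'')<0$. Choose $0<\eta\le1$ with $2\eta\le-\mu(z'')$, and choose $\lambda$ so large that $\lambda(x-z')\ge\mu(x)+\eta$ on $[z',1]$. If $k$ is large and $\tau_k\le z$, then (2), (4) and Lemma 1(a) give

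$$\eta N_k(z,z']-C\log k\le U_k(z')\le\lambda\alpha_k+C\log k.$$

By Lemma 3, $V_k(z)\le C(\alpha_k+\log k)=o(k)$. Taking the last such $k$ before $n$ shows that $V_n(z)=o(n)$.

Finally, let $\theta_-=\sup\{x:\mu(x)<0\}$ and $\theta_+=\inf\{x:\mu(x)>0\}$, with $\sup\emptyset=0$ and $\inf\emptyset=1$. The proportion of thresholds outside any neighborhood of $[\theta_-,\theta_+]$ has been shown to tend to zero a.s. Since $\rho$ is continuous and vanishes on this interval, the theorem follows from (3). □

*Pilot samples.* Suppose that no $c$ is known, that $P\{\mu(X)>0\}>0$, and that the penalties in Theorem 1 are nonrandom. Observe the first $n_0$ responses, and afterwards let $\delta_k=\mathbf 1\{m_{k-1}(X_k)\ge0\}$. Then $P\{R_n/n\to0\}\to1$ as $n_0\to\infty$.

To see this, choose $z'<z<c<1$ with $\mu(z')>0$, and consider the rule that uses this $c$ after the same pilot sample. The proof of Theorem 1 applies to it. With probability tending to one, $A_n$ and (4) hold for all $n\ge n_0$. At the first $k$ with $\tau_k\ge z$, (5) would then give $k\le C(\alpha_k+\log k)^2/\alpha_k$, which is impossible for large $n_0$. So $c$ is never used, and the two rules coincide.

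## 4. The order of the regret

*A regular crossing.* For $L>1$, let $\mathcal M(L)$ be the class of nondecreasing $\mu$ for which there is a $\theta\in[0,c]$ with

$$|x-\theta|/L\le|\mu(x)|\le L|x-\theta|\qquad\forall x\in[0,1].\tag{6}$$

No continuity is required away from $\theta$. Given $n$, put $\Delta=n^{-1/3}$. For each $j\ge0$ with $d_j=2^j\Delta\le1$, put

$$J_j^\pm=\{x\in[0,1]:d_j<\pm(x-\theta)\le2d_j\}.$$

Let $d(I)$ be the distance from $I$ to $\theta$. Constants in this section are uniform in $n$ and in $\mu\in\mathcal M(L)$.

**Lemma 6.** *For any threshold rule, any $\mu\in\mathcal M(L)$ and any $n$, there is a random variable $Z\ge1$ with $EZ^3\le C$ such that, at every stage $k\le n$ and for every interval $I$,*

$$|W_k(I)|\le\frac12\sum_I|\mu|+\frac{Z}{\sqrt{\Delta\max\{\Delta,d(I)\}}}.\tag{7}$$

**Proof.** Let $t\ge1$. Apply the second part of Lemma 4 to $J_j^\pm$, with $\eta=d_j/(2L)$ and with $t2^{j/2}/(2L)$ in place of $t$. Except with probability $C64^j\exp(-t2^{j/2}/C)$,

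$$|W_k(I)|\le\frac12\sum_I|\mu|+\frac{t}{\sqrt{\Delta d_j}}\qquad\forall k\le n,\ \forall I\subset J_j^\pm.$$

By the first part, with $\eta=\Delta$, one has $|W_k(I)|\le2t/\Delta$ for all $k\le n$ and $I\subset[\theta-\Delta,\theta+\Delta]$, except with probability $Ce^{-t/C}$. The exceptional probabilities add to at most $Ce^{-t/C}$.

An interval $I$ meets $J_j^\pm$ only if $2d_j\ge d(I)$. Summing a geometric series therefore gives (7) with $Z=Ct$ off the exceptional set. So the least $Z\ge1$ that satisfies (7) has a uniformly exponential tail. □

**Theorem 2.** *If $\alpha_n=an^{1/3}$, where $a>0$, then the myopic rule satisfies*

$$\sup_{\mu\in\mathcal M(L)}ER_n\le Cn^{1/3}\qquad\forall n\ge1,$$

*where $C$ depends only on $\kappa,\sigma,c,L$ and $a$.*

**Proof.** Fix $n\ge16$. It will be shown that, on $A_n$,

$$\sum_{n/2\le k\le n}(\tau_k-\theta)^2\le CZ^3/\Delta.\tag{8}$$

Since $\rho(x)\le\kappa L(x-\theta)^2$ and $P(A_n^c)\le n^{-2}$, the theorem then follows from (3) by summation over dyadic blocks.

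Let $\ell(x)=\frac32L(x-\theta)$. By (6) and (7), $\sum_I(Y-\ell)\le Z/\Delta$ for $I\subset[\theta,1]$, and $\sum_I(\ell-Y)\le Z/\Delta$ for $I\subset[0,\theta]$. One of the two cases of Lemma 1 applies at $\theta$, whatever the sign of $m_k(\theta)$. Thus, for $k\le n$,

$$U_k(z)\le CZ/\Delta\quad\text{if }z=\theta,\text{ or if }z>\theta\text{ and }m_k(z)\ge\ell(z).\tag{9}$$

*Thresholds to the right of $\theta$.* Suppose that $n/4\le k\le n$ and $\tau_k\in J_j^+$. Since $m_k\le0$ on $[\theta,\tau_k]$, (7) and (9) give

$$U_k(\tau_k)\le U_k(\theta)-\sum_{(\theta,\tau_k]}Y\le CZ/\Delta.$$

By (7), Lemma 2 now applies with $\eta=d_j/(4L)$ and $B=CZ/\Delta$. Since $\alpha_k\ge1/(C\Delta)$, it gives

$$N_k(\tau_k,\tau_k+2w]\le\frac{CZ}{\Delta d_j},\qquad w=\frac{w_0d_j}{Z},$$

for a small constant $w_0\le(1-c)/2$. As $\log n\le C/\Delta$, Lemma 3 yields

$$V_k(\tau_k+w)\le\frac{CZ^2}{\Delta d_j^2}=CZ^24^{-j}n.$$

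By Lemma 5, there are at most $CZ^34^{-j}n$ such stages $k$.

Let $r=DZ^{3/2}\Delta$, where $D\ge1$ is a constant to be chosen. If $\tau_k>\theta+r$, then $\tau_k\in J_j^+$ for a $j$ with $4^{-j}<4/(D^2Z^3)$. So, for large $D$, at most $n/16$ stages $k\in[n/4,n]$ have $\tau_k>\theta+r$, and each of them has $V_k(\theta+r)\le n/16$. The interval $[n/4,n/2)$ contains at least $3n/16$ stages. These facts imply, in turn,

$$V_k(\theta+r)\ge n/8\quad\text{and}\quad\tau_k\le\theta+r\qquad\forall k\in[n/2,n].\tag{10}$$

*The height at $\theta$.* Note that $nr^2=D^2Z^3/\Delta$. Hence (8) is trivial if $2r>1-c$, and we may assume that $z=\theta+2r\le1$.

Suppose that $n/2\le k\le n$, $\tau_k<\theta$ and $m_k(\theta)\ge6Lr$. Then $m_k\ge\ell+3Lr$ on $[\theta,z]$. By (2), (7) and (9),

$$3LrN_k(\theta,z]-Z/\Delta\le U_k(z)\le CZ/\Delta.$$

Lemma 3, applied to $(\theta+r,z]$, and (10) now give $rn/8\le CZ/(r\Delta)$. That is, $D^2Z^2\le C$, where $C$ does not depend on $D$. Fix $D$ so large that this is impossible. Then

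$$\alpha_km_k(\theta)\le CZ^{3/2}\quad\text{whenever }n/2\le k\le n\text{ and }\tau_k<\theta.\tag{11}$$

*Thresholds to the left of $\theta$.* Suppose that $n/2\le k\le n$ and $\tau_k\in J_j^-$. Write $d=d_j$ and $M=N_k(\theta-d,\theta-d/2]$. By (2) and (7),

$$U_k(x)\ge\frac{dM}{4L}-\frac{2Z}{\sqrt{\Delta d}}\qquad\text{for }\theta-\frac d2\le x\le\theta-\frac d4.$$

By (1) and (2), the integral of $U_k$ over this range is at most $\alpha_km_k(\theta)$. Since $d\ge\Delta$, (11) gives $dM\le CZ^{3/2}/\sqrt{\Delta d}$. Lemma 3 then yields

$$d_j^2V_k(\theta-d_j)\le CZ^{3/2}2^{-j/2}/\Delta+Cd_j\log n.$$

Take $k$ to be the last stage in $[n/2,n]$ with $\tau_k\in J_j^-$. There are at most $V_k(\theta-d_j)+1$ such stages, and each contributes at most $4d_j^2$ to (8). Their total over all $j$ is at most $CZ^{3/2}/\Delta+C\log n$. By (10), the remaining stages have $|\tau_k-\theta|\le r$, so they contribute at most $nr^2$. This proves (8). □

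*A lower bound.* A standard two-point argument shows that deliberate exploration cannot improve the order.

**Proposition 1.** *Let $X$ be uniform, and let $\varepsilon$ be $N(0,\sigma^2)$ and independent of $X$. Then every decision rule has $\sup_{\mu\in\mathcal M(L)}ER_n\ge n^{1/3}/C$.*

**Proof.** Let $h=cn^{-1/3}/2$, $\theta_0=c/2$, $\theta_1=\theta_0+(1-1/L)h$, and $\mu_0(x)=x-\theta_0$. Let $\mu_1$ agree with $\mu_0$ outside $(\theta_0-h,\theta_0+h)$, vanish at $\theta_1$, and interpolate linearly in between. Both functions belong to $\mathcal M(L)$. The Kullback–Leibler divergence between the two laws of $n$ complete pairs is at most $nh^3/\sigma^2\le\sigma^{-2}$.

On the middle third of $(\theta_0,\theta_1)$, one has $\mu_0\ge h/C$ and $\mu_1\le-h/C$. Given a value of $X_k$ there, $\delta_k$ is a test between the two laws. Its error probabilities add to at least $\frac12\exp(-\sigma^{-2})$, by the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6). The two expected regrets therefore add to at least $nh^2/C$. □

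## 5. Incomplete learning

*No smoothing.* Let $G_n(x)=\sum_{k\le n}\delta_kY_k\mathbf 1\{X_k\le x\}$, and let $s_n$ be the least minimizer of $G_n$ on $[0,1]$. By the greatest convex minorant formula, $s_n$ is the largest design point at which the ordinary isotonic estimate is negative, or zero if there is none. The *unsmoothed myopic rule* has $\tau_n=\min\{c,s_n\}$. It samples the whole gap to the right of $s_n$, and so uses the most liberal interpolation of the estimate.

**Theorem 3.** *Let $\mu\in\mathcal M(L)$ with $\theta<c$, and let $\varepsilon$ be $N(0,\sigma^2)$ and independent of $X$. Then the unsmoothed myopic rule has $\limsup R_n/n>0$ a.s.*

**Proof.** Let $s_n^*$ be the least minimizer of $G_n$ on $[0,c]$. Since $s_n^*\le\tau_n$, the next observation a.s. leaves $G_n$ unchanged on $[0,s_n^*]$. So $s_n^*$ is nondecreasing in $n$.

Suppose $R_n=o(n)$. By (3), $s_n^*\le\theta$ for all $n$, and $V_n(z)/n\to1$ for $z=(\theta+c)/2$. By Lemma 3 and (4), for small $\eta$ and large $n$,

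$$G_n(x)-G_n(z)\ge\eta N_n(z,c]-C\log n>0\qquad\forall x\ge c.$$

Hence $s_n=s_n^*\le\theta$ for large $n$. It therefore suffices to show that $F=\{s_n\le\theta\ \forall n\ge n_0\}$ is a null event for each $n_0$.

Consider an auxiliary rule that follows the given rule through stage $n_0$. For $n\ge n_0$, its threshold is the least minimizer of its own $G_n$ on $[0,\theta]$. The two rules coincide on $F$. For the auxiliary rule, let

$$D_n=G_n(\theta)-\min_{[0,\theta]}G_n,\qquad S_n=G_n(\theta+n^{-1/3})-G_n(\theta).$$

On $F$, one has $S_n\ge-D_n$ for all large $n$. By Lemma 6, $ED_n\le Cn^{1/3}$. So $\liminf n^{-1/3}D_n<\infty$ a.s., by Fatou's lemma.

Condition on all the covariates, and on those $Y_k$ for which $k\le n_0$ or $X_k\le\theta$. This fixes the auxiliary design and every $D_n$. Choose $M$ and a subsequence along which $D_n\le Mn^{1/3}$.

For large $n$, $S_n$ is the sum of all $Y_k$ with $n_0<k\le n$ and $\theta<X_k\le\theta+n^{-1/3}$. These are conditionally independent normal variables, and their number is a.s. of exact order $n^{2/3}$. Thus $n^{-1/3}S_n$ is conditionally normal, with bounded mean and with variance bounded away from zero. The events $\{S_n<-Mn^{1/3}\}$ have conditional probabilities bounded away from zero, so with positive probability infinitely many of them occur along the subsequence. Each $Y_k$ enters only finitely many $S_n$, so that probability is one, by Kolmogorov's zero–one law. Hence $P(F)=0$. □

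The same proof applies after any finite pilot sample.

*Too little or too much smoothing.* A very small penalty lets the threshold pass unfavorable observations only slowly. New ones can then accumulate faster than old ones are passed.

**Theorem 4.** (a) *Let $\alpha_n>0$ be nonrandom and nonincreasing, with $\sum\alpha_n^{1+\beta}<\infty$ for some $0<\beta<1$. Then there is a model satisfying conditions 1–3 in which the myopic rule has $\liminf R_n/n>0$ with positive probability.*

(b) *If $\alpha_n\ge an$ for all $n$, where $a>0$, then there is such a model in which $\liminf R_n/n>0$ a.s.*

**Proof.** (a) Let $p=(1-\beta)/4$, and let $X$ be uniform. Independently of $X$, let $Y=1/p$ (a success) with probability $p$, and let $Y=-1$ (a failure) otherwise. Then $\mu\equiv p>0$. Put $h_k=\alpha_k/p$. Let $b_k$ be the least of $c$ and the locations of the successes observed through stage $k$. Then

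$$\tau_k>s\quad\text{for every observed failure location }s<b_k-h_k.\tag{12}$$

Otherwise $m_k(s)\ge0$. Since $m_k\ge-1$, this gives $U_k\ge1$ on $[s,b_k)$. By (1), $m_k(b_k)>1/p$, which exceeds every response and is impossible.

Take $n_0$ with $h_{n_0}<c/2$. Condition on the event, of positive probability, that $c/4<X_1<c/2$, $Y_1=-1$, and $X_2,\dots,X_{n_0}>c$. For $k\ge n_0$, maintain a list

$$X_1=t_0<t_1<\dots<t_i<b_k,$$

in which the $t_j$ are failure locations and every gap exceeds $h_k$. Initially the list is $X_1<c$. By (12), $\tau_k>t_i$. The list is left alone unless $X_{k+1}\in[\tau_k,b_k)$, in which case it is changed in two steps.

1. *Update.* Insert $X_{k+1}$ if it is a failure. Let it replace $b_k$ if it is a success.
2. *Repair.* If $X_{k+1}$ is a failure within $h_k$ of $t_i$ or $b_k$, remove it again. If it is a success within $h_k$ of $t_i$, remove $t_i$.

All gaps then exceed $h_k\ge h_{k+1}$. The construction stops if $t_0$ is removed.

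Let $\Phi_k$ be the sum of the $\beta$th powers of the gaps, with $\Phi_k=0$ after stopping. A repair has conditional probability at most $2h_k$, and it lowers $\Phi$ by at most $h_k^\beta$.

To assess the update, condition on the past and on $X_{k+1}\in[\tau_k,b_k)$. Then $v=b_k-X_{k+1}$ is uniform on $(0,u)$, where $u=b_k-\tau_k\le g=b_k-t_i$. The update changes $\Phi$ by

$$\xi=v^\beta\mathbf 1\{Y_{k+1}=-1\}-[g^\beta-(g-v)^\beta].$$

The bracket lies between $0$ and $vg^{\beta-1}\le vu^{\beta-1}$. So $|\xi|\le u^\beta\le1$ and, with $\gamma=p/2$,

$$E\xi\ge u^\beta\Big(\frac{1-p}{1+\beta}-\frac12\Big)\ge\gamma u^\beta,\qquad Ee^{-\gamma\xi}\le1-\gamma E\xi+\gamma^2u^{2\beta}\le1.$$

Allowing for repairs, it follows that

$$Ee^{-\gamma\Phi_{k+1}}\le Ee^{-\gamma\Phi_k}+2\gamma h_k^{1+\beta}.$$

The probability that the construction ever stops is therefore at most

$$\exp\{-\gamma(c/2)^\beta\}+2\gamma\sum_{k\ge n_0}h_k^{1+\beta},$$

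which is less than one for large $n_0$. If it never stops, then $\tau_k>c/4$ for all $k\ge n_0$, and $\liminf R_n/n\ge pc/4$ by (3).

(b) Let $X$ be uniform and $Y=\mu(X)$, where $\mu=-1$ on $[0,\theta)$, $\mu=1$ on $[\theta,1]$, and $0<\theta<c$. For large $n$, a.s., $N_n[0,\theta)\le2\theta n$ and $N_n[c,1]\ge(1-c)n/2$. Since $m_n\le1$, one has $U_n\le4\theta n$. By (1), $m_n(1)-m_n(0)\le4\theta/a$, and $m_n(1)$ is at least the average observed response. Thus

$$m_n(0)\ge1-\frac{8\theta}{1-c}-\frac{4\theta}{a},$$

which is positive for small $\theta$. Then $\tau_n=0$ for all large $n$, and $R_n/n\to\theta$ a.s. □

**Corollary.** *Let $\alpha_n=an^q$, where $a>0$ and $q\ne-\frac12$. The myopic rule is consistent in every model satisfying conditions 1–3 if and only if $-\frac12<q<1$.*

**Proof.** Sufficiency is Theorem 1. If $q<-\frac12$, choose $\beta\in(0,1)$ with $q(1+\beta)<-1$ and apply Theorem 4(a). If $q\ge1$, apply Theorem 4(b). □

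## 6. References

Bastani, H., M. Bayati and K. Khosravi (2021). Mostly exploration-free algorithms for contextual bandits. *Management Sci.* **67**, 1329–1349.

Chatterjee, S. and S. Sen (2021). Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv:2110.10245.

Goldenshluger, A. and A. Zeevi (2009). Woodroofe's one-armed bandit problem revisited. *Ann. Appl. Probab.* **19**, 1603–1633.

Lai, T.L. and H. Robbins (1982). Iterated least squares in multiperiod control. *Adv. Appl. Math.* **3**, 50–73.

Li, T., T. de Queiroz Casanova, E.M. Schwartz, V. Kostyuk, D. Kong and J.J. Williams (2026). RIE-Greedy: Regularization-induced exploration for contextual bandits. arXiv:2603.11276.

Pal, J.K. and M. Woodroofe (2007). Large sample properties of shape restricted regression estimators with smoothness adjustments. *Statist. Sinica* **17**, 1601–1616.

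Perchet, V. and P. Rigollet (2013). The multi-armed bandit problem with covariates. *Ann. Statist.* **41**, 693–721.

Sarkar, J. (1991). One-armed bandit problems with covariates. *Ann. Statist.* **19**, 1978–2002.

Slivkins, A., Y. Xu and S. Zuo (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.

Tantiyaswasdikul, C. and M.B. Woodroofe (1994). Isotonic smoothing splines under sequential designs. *J. Statist. Plann. Inference* **38**, 75–87.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Woodroofe, M. (1979). A one-armed bandit problem with a concomitant variable. *J. Amer. Statist. Assoc.* **74**, 799–806.

Yang, Y. and D. Zhu (2002). Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. *Ann. Statist.* **30**, 100–121.
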